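# The Price of the Koopman Noise Metric: Order-Sharp, Horizon-Free Error Bounds for the Kalman–Bucy–Koopman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman–Bucy–Koopman (KBK) filter makes the Mortensen problem solvable by giving the process noise a constant covariance in Koopman eigenfunction coordinates. This paper determines the worst-case cost of that choice, up to absolute constants. We assume that the eigenfunctions are global coordinates, that they span the output, and that they distort the physical noise covariance by a factor of at most $1+\varepsilon\le2$. The error is the deterministic $L^2$ gain, over all horizons, from the disturbances to the difference between the KBK and Mortensen output estimates.

For disturbances of any size, the gain is at most $4\mathcal M\sqrt\varepsilon$. Here $\mathcal M$ is a memory index computed from the Riccati equation, and it is finite under detectability. For every detectable single-output linear part with stationary prior, we construct eigenfunctions with gain at least $\mathcal M\sqrt\varepsilon/140$, for small $\varepsilon$ and after appending two measured states. For planar saddles, the worst-case gain does not tend to zero with $\varepsilon$. In the limit of small disturbances, the gain is at most $2n\varepsilon$ in dimension $n$, and for $n\ge4$ it can be at least $\min\{1,n\varepsilon/22\}$. The lower bounds hold for every filter whose output correction is a fixed linear function of the data.

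## I. Introduction

Nonlinear state estimation has long sought filters with the structure of the Kalman–Bucy filter [1] and the optimality of Mortensen's minimum-energy estimator [2]. The latter requires a Hamilton–Jacobi (HJ) equation to be solved online. Its convergence and local well-posedness are studied in [4], [5], and higher-order closures are proposed in [6].

Vaidya [3] recently showed that the HJ equation reduces to a Riccati equation when the output lies in the span of the principal Koopman eigenfunctions. The reduction uses a state-dependent weight on the process noise, which [3] describes as equivalent to the classical formulation. The two costs agree, however, only if the eigenfunction map preserves the noise covariance. The error bounds in [3] compare two problems that both use the modified weight, so they do not measure this effect.

In this paper, we compare the KBK filter with the Mortensen estimator of the physical plant. If the covariance is distorted by at most $1+\varepsilon$, the two value functions agree within that factor. The convexity argument of [3] then gives a gain of order $\sqrt{\varepsilon T}$ on a horizon $T$. We ask what should replace $T$, and whether retuning the Riccati equation can do better.

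The closest perturbation results we know are the time-uniform bounds for Kalman–Bucy flows [7] and Feynman–Kac models [8], and the analysis of deterministic Kalman filters with uncertain covariances [9]. They concern linear or Bayesian filters and have model-dependent constants. We know of no earlier horizon-free bound on this gain for the Mortensen estimator, and of no matching lower bounds.

Several of our tools have classical sources. Comparing a minimizer with its local replacements is the method of quasi-minima [10]. Lemma 2 is a time-varying form of the "twice the sum of the Hankel singular values" bound [11]. It is related to [12], [13], and we claim no priority for it. Example 2 exploits the discontinuity of spectral factorization [14], [15]. Its linear growth in $n$ parallels the estimate for holomorphic parts of meromorphic functions [16], and it uses geometric pole clustering as in [17].

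The contributions are two laws, each with an upper bound and matching constructions. For disturbances of any size, the worst-case gain has order $\min\{1,\mathcal M\sqrt\varepsilon\}$ (for $\mathcal M$ above an absolute constant). The upper bound needs no convexity or smoothness of the value function and no uniqueness of the estimate. For small disturbances and $n\ge4$, the worst-case gain has order $\min\{1,n\varepsilon\}$, with no dependence on the spectrum or on observability. Both laws are proved under the span assumption, which is the case in which [3] reports an exact solution.

## II. Preliminaries and Notations

**Notations:** We write $|a|_M^2=a^\top Ma$. For signals, $\|\cdot\|$ is the norm of $L^2(0,T)$, and for matrices it is the operator norm. The Frobenius norm is $|\cdot|_F$. Throughout, $0<\varepsilon\le1$ and $\kappa=1+\varepsilon$.

### A. Koopman Eigenfunction Coordinates

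Consider the plant
$$\dot x=f(x)+w,\qquad y=h(x)+v,\qquad x\in\mathbb R^n,$$
with process noise covariance $R\succ0$. The output is scaled so that the measurement covariance is $I$.

**Assumption 1.** There is a smooth diffeomorphism $\Phi$ of $\mathbb R^n$ with $D\Phi\,f=\Lambda\Phi$ and $h=C\Phi$.

Any $\Lambda$, $C$ and diffeomorphism $\Phi$ define such a plant. In our constructions $\Phi$ is the identity near the origin. It therefore consists of principal eigenfunctions, once $\Lambda$ is put in real Jordan form. In the coordinates $z=\Phi(x)$, the physical covariance is
$$G(z)=D\Phi(x)\,R\,D\Phi(x)^\top .$$

**Assumption 2.** $\kappa^{-1}R\preceq G(z)\preceq\kappa R$ for all $z$.

### B. The Mortensen Estimator and the KBK Filter

Fix a prior mean $\mu$, a matrix $\Sigma\succ0$ and a record $y\in L^2(0,T)$. For a path $z\in H^1(0,t)$, put $u=\dot z-\Lambda z$. Then $|\dot x-f(x)|_{R^{-1}}=|u|_{G(z)^{-1}}$, so twice the Mortensen cost is
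$$J_t(z)=|z(0)-\Phi(\mu)|^2_{\Sigma^{-1}}+\int_0^t\Big(|u|^2_{G(z)^{-1}}+|y-Cz|^2\Big)ds. \tag{1}$$
Minimizers exist by the direct method. The Mortensen estimate is $\hat x(t)=\Phi^{-1}(z(t))$, where $z$ minimizes $J_t$. All our results hold for every measurable choice of $\hat x$.

We write $E(t)=\min J_t$, with $E=0$ for $t\le0$. This is the least disturbance energy that explains the record, and it is nondecreasing.

The KBK cost $J_t^\Phi$ is (1) with $R$ in place of $G(z)$. It is the cost to which the HJ and Riccati equations of [3] correspond. We denote its minimizer by $z^*$ and the resulting estimate by $\hat x_\Phi(t)$.

The nominal path and record are $\bar z(t)=e^{\Lambda t}\Phi(\mu)$ and $\bar y=C\bar z$. Using $\bar z$ as a competitor gives
$$E(T)\le\|y-\bar y\|^2. \tag{2}$$

### C. Special Case: Linear–Quadratic Estimation

We use the following standard facts [18], [19]. The estimate $\hat z=\Phi(\hat x_\Phi)$ satisfies
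$$\dot{\hat z}=\Lambda\hat z+SC^\top(y-C\hat z),\qquad \dot S=\Lambda S+S\Lambda^\top+R-SC^\top CS, \tag{3}$$
with $\hat z(0)=\Phi(\mu)$ and $S(0)=\Sigma$. Moreover,
$$J_t^\Phi(z)=\int_0^t|y-C\hat z|^2ds+\|z-z^*\|_t^2, \tag{4}$$
where
$$\|\zeta\|_t^2=|\zeta(0)|_{\Sigma^{-1}}^2+\int_0^t\Big(|\dot\zeta-\Lambda\zeta|^2_{R^{-1}}+|C\zeta|^2\Big)ds$$
is a Hilbert norm. The least value of $\|\zeta\|_t^2$ subject to $\zeta(t)=\xi$ is $|\xi|^2_{S(t)^{-1}}$. These statements also hold for a continuous covariance $R(t)\succ0$.

Let $S^0$ solve the Riccati equation in (3) with $S^0(0)=0$. If $\zeta$ must also vanish on $[0,t-\tau]$, where $0<\tau\le t$, the least value is $|\xi|^2_{S^0(\tau)^{-1}}$.

If $(\Lambda,C)$ is detectable, $S$ and $S^0$ converge exponentially to a matrix $S_\infty\succ0$, and $\Lambda-S_\infty C^\top C$ is Hurwitz. We call the prior *stationary* if $\Sigma=S_\infty$.

## III. Horizon-Free Error Bounds for the KBK Filter

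**Definition 1 (Gains).** A *linear filter* $F$ is a family of bounded linear operators $F_T$ on $L^2(0,T)$, independent of $\mu$. Its output estimate is $\bar y+F_T(y-\bar y)$. Its gain is
$$\Gamma(F)=\sup_{\mu,\;T,\;y\ne\bar y}\frac{\|h(\hat x)-\bar y-F_T(y-\bar y)\|}{\sqrt{E(T)}}.$$
Its *small-signal gain* $\Gamma_0(F)$ is the supremum, over $\mu$, $T$ and $\eta\neq0$, of the limit of this ratio along $y=\bar y+a\eta$ as $a\downarrow0$.

The limit exists by Lemma 1 below, and $\Gamma_0\le\Gamma$. By (3), the KBK filter is a linear filter, which we denote by $F^\Phi$. It remains linear if its three weights are replaced by any others that do not depend on $\mu$ or $y$, including time-varying ones.

**Definition 2 (Memory index).** For a matrix $H$ with $n$ columns, let
$$m_H(\tau)=\sup_{t\ge\tau}\big\|H\big(S(t)-S^0(\tau)\big)H^\top\big\|,\qquad \mathcal M_H=\int_0^\infty\sqrt{\frac{m_H(\tau)}{\tau}}\,d\tau .$$
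We write $m=m_C$ and $\mathcal M=\mathcal M_C$.

In the Gaussian interpretation, $m(\tau)$ is the output variance removed by revealing the state $\tau$ time units earlier. The index depends only on $(\Lambda,C,R,\Sigma)$ and is finite under detectability. Since $m_H$ is nonincreasing,
$$\mathcal M_H\le\sum_{j\in\mathbb Z}\sqrt{2^jm_H(2^j)}\le2\mathcal M_H. \tag{5}$$

The results are ordered as follows. First, Theorem 1 bounds the error for arbitrary records. Second, Theorem 2 bounds it for small disturbances. Finally, Theorems 3–5 in Sections IV and V give the matching lower bounds.

### A. Disturbances of Arbitrary Size

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $(\Lambda,C)$ be detectable. For every $H$, $\mu$, $T$ and $y$,
$$\big\|H\big(\Phi(\hat x)-\Phi(\hat x_\Phi)\big)\big\|\le4\mathcal M_H\sqrt{\varepsilon E(T)}. \tag{6}$$
Furthermore, $\Gamma(F^\Phi)\le\min\{3,\,4\mathcal M\sqrt\varepsilon\}$. The bound $3$ does not need detectability.

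*Proof.* Fix $t$ and a minimizer $z$ of $J_t$. For $0<\tau\le t$, let $\Pi_\tau$ be the orthogonal projection, in $\|\cdot\|_t$, onto the paths that vanish on $[0,t-\tau]$. For $\tau>t$, let $\Pi_\tau=I$. These projections increase with $\tau$ and tend strongly to zero as $\tau\downarrow0$. Hence the projections
$$\Delta_j=\Pi_{2^{j+1}}-\Pi_{2^j},\qquad j\in\mathbb Z,$$
are mutually orthogonal and sum to $I$.

Let $A$ and $A^\Phi$ be the parts of $J_t$ and $J_t^\Phi$ accrued on $[t-\tau,t]$. If $\tau>t$, let them be the whole costs. The path $\tilde z=z-\Pi_\tau(z-z^*)$ agrees with $z$ up to time $t-\tau$. Minimality of $z$ and the definition of $E$ give
$$A(z)\le A(\tilde z),\qquad A(z)\le E(t)-E(t-\tau). \tag{7}$$
By (4), Assumption 2 and (7),
$$\begin{aligned}\|\Pi_\tau(z-z^*)\|_t^2&=A^\Phi(z)-A^\Phi(\tilde z)\le\kappa A(z)-\kappa^{-1}A(\tilde z)\\&\le2\varepsilon\big(E(t)-E(t-\tau)\big).\end{aligned} \tag{8}$$

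For a unit vector $\ell$, let the path $q$ represent the functional $\zeta\mapsto\ell^\top H\zeta(t)$. Section II-C gives, for $\tau\le t$,
$$\|q\|_t^2=\ell^\top HS(t)H^\top\ell,\qquad\|\Pi_\tau q\|_t^2=\ell^\top HS^0(\tau)H^\top\ell. \tag{9}$$
Thus $\|\Delta_jq\|_t^2\le\|(I-\Pi_{2^j})q\|_t^2\le m_H(2^j)$ for every $j$. Expanding $\langle q,z-z^*\rangle_t$ over the $\Delta_j$ and using (8), we get
$$|H(z(t)-z^*(t))|\le\sum_j\Big[2\varepsilon\, m_H(2^j)\big(E(t)-E(t-2^{j+1})\big)\Big]^{1/2}.$$
Since $\int_0^T(E(t)-E(t-\tau))\,dt\le\tau E(T)$, Minkowski's inequality and (5) give (6).

It remains to prove the bound $3$. By (7),
$$\int_{t-\tau}^t|y-Cz|^2ds\le E(t)-E(t-\tau).$$
Dividing by $\tau$ and letting $\tau\downarrow0$ gives $|y(t)-h(\hat x(t))|^2\le E'(t)$ for almost every $t$. Hence $\|y-h(\hat x)\|^2\le E(T)$. Also $\|y-h(\hat x_\Phi)\|^2=\min J_T^\Phi\le2E(T)$. Therefore $\Gamma(F^\Phi)\le1+\sqrt2<3$. ∎

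Taking $H=I$ controls the full state, because Assumption 2 makes $\Phi^{-1}$ Lipschitz.

**Remark 1.** The same proof handles a projection error $|h-C\Phi|\le\delta_h$, with the true $h$ used in (1). The inequality $|a+b|^2\le\kappa|a|^2+\kappa|b|^2/\varepsilon$ adds at most $3\delta_h^2\tau/\varepsilon$ to the right side of (8). Thus (6) holds with $\varepsilon E(T)$ replaced by $\varepsilon E(T)+2\delta_h^2T/\varepsilon$. For disturbances of bounded power, the root-mean-square error is bounded uniformly in $T$. The bound in [3] grows with time and assumes strong convexity.

### B. Small Disturbances

Put $\bar G(t)=G(\bar z(t))$. For a record $\eta$, let $\hat\zeta_1$ and $S_1$ be given by (3) with covariance $\bar G(t)$ and zero prior mean. Let $\nu_1=\eta-C\hat\zeta_1$.

**Lemma 1.** Let Assumptions 1 and 2 hold. Fix $\mu$, $T$ and $\eta$, and let $y=\bar y+a\eta$. As $a\downarrow0$,
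$$\Phi(\hat x)=\bar z+a\hat\zeta_1+o(a)\ \text{ uniformly on }[0,T],\qquad E(T)=a^2\|\nu_1\|^2+o(a^2).$$

*Proof.* Let $\bar J_t$ be (1) with $\bar G(s)$ in place of $G(z(s))$. The minima of $J_t$ and $\bar J_t$ are at most $a^2\|\eta\|^2$. By Gronwall's inequality, the minimizers of both stay within $O(a)$ of $\bar z$, uniformly in $t\le T$. On such paths $J_t=(1+o(1))\bar J_t$, by continuity of $G$. The minima therefore differ by $o(a^2)$, and a minimizer of $J_t$ minimizes $\bar J_t$ up to $o(a^2)$. Apply (4) to $\bar J_t$. ∎

**Lemma 2.** Consider $\dot d=A(t)d+B(t)\nu$ with $d(0)=0$ and transition matrix $U$. Let $A$, $B$, $H$ and $P\succ0$ be continuous on $[0,T]$. Suppose that, for all $r$ and $\nu$,
$$|d(r)|_{P(r)}\le\sigma\|\nu\|_{L^2(0,r)},\qquad\int_r^TU(t,r)^\top H(t)^\top H(t)U(t,r)\,dt\preceq P(r).$$
Then $\|Hd\|\le2n\sigma\|\nu\|$.

*Proof.* For $s\le r\le t$, the kernel $K(t,s)=H(t)U(t,s)B(s)$ factors as $a_r(t)b_r(s)$, where
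$$a_r(t)=H(t)U(t,r)P(r)^{-1/2},\qquad b_r(s)=P(r)^{1/2}U(r,s)B(s).$$
The hypotheses say that $\int_0^rb_rb_r^\top\preceq\sigma^2I$ and $\int_r^Ta_r^\top a_r\preceq I$. Hence $\int_0^r|b_r|_F^2\le n\sigma^2$ and $\int_r^T|a_r|_F^2\le n$.

By duality and density, it suffices to bound
$$X=\iint_{s<t}\|K(t,s)\|\,\alpha(s)\beta(t)\,ds\,dt$$
for positive continuous $\alpha,\beta$ of unit $L^2$ norm. Define
$$\Theta(s,t)=\int_0^s\alpha^2+\int_0^t\beta^2\in[0,2],$$
and let $r(\cdot)$ be the inverse of $r\mapsto\Theta(r,r)$. We factor the kernel at $r=r(\Theta(s,t))$, which lies in $[s,t]$. By Cauchy–Schwarz,
$$X^2\le\iint_{s<t}|a_r(t)|_F^2\,\alpha(s)^2\,ds\,dt\ \iint_{s<t}|b_r(s)|_F^2\,\beta(t)^2\,ds\,dt.$$
In the first factor, substitute $\theta=\Theta(s,t)$ for $s$. The factor is then at most
$$\int_0^2\!\int_{r(\theta)}^T|a_{r(\theta)}(t)|_F^2\,dt\,d\theta\le2n.$$
Substituting $\theta$ for $t$ bounds the second factor by $2n\sigma^2$. ∎

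**Theorem 2.** Under Assumptions 1 and 2, $\Gamma_0(F^\Phi)\le\min\{3,\,2n\varepsilon\}$.

*Proof.* The bound $3$ follows from Theorem 1. Let $\hat\zeta_0$ be the estimate (3) with covariance $R$, zero prior mean and record $\eta$. The difference $d=\hat\zeta_1-\hat\zeta_0$ satisfies
$$\dot d=Ad+(S_1-S)C^\top\nu_1,\qquad A=\Lambda-SC^\top C.$$
Every element of $L^2$ occurs as $\nu_1$ for some $\eta$. We apply Lemma 2 with $P=S^{-1}$ and $H^\top H=C^\top C+PRP$. Equation (3) gives $\dot P+A^\top P+PA=-H^\top H$, which implies the second hypothesis.

For the first hypothesis, associate with a path $\zeta$ on $[0,r]$ the residual
$$\rho=\big(\Sigma^{-1/2}\zeta(0),\ R^{-1/2}(\dot\zeta-\Lambda\zeta),\ C\zeta-\eta\big)\in\mathbb R^n\times L^2\times L^2.$$
The residuals form an affine space. On it, the two filters minimize $\langle\rho,\rho\rangle$ and $\langle\rho,W\rho\rangle$, where
$$W=\operatorname{diag}(I,\,R^{1/2}\bar G^{-1}R^{1/2},\,I)$$
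has spectrum in $[\kappa^{-1},\kappa]$. Let $\rho_0$ and $\rho_1$ be the minimizers. Their difference is orthogonal to both $\rho_0$ and $W\rho_1$, so
$$\|\rho_1-\rho_0\|^2=\langle(I-W)\rho_1,\rho_1-\rho_0\rangle.$$
By Section II-C,
$$|d(r)|_{P(r)}\le\|\rho_1-\rho_0\|\le\|W^{-1/2}-W^{1/2}\|\,\|W^{1/2}\rho_1\|\le\varepsilon\|\nu_1\|_{L^2(0,r)}.$$
Lemma 2 gives $\|Cd\|\le\|Hd\|\le2n\varepsilon\|\nu_1\|$, and Lemma 1 completes the proof. ∎

**Remark 2.** The proof bounds the full state difference, in the positive definite weight $C^\top C+PRP$. The limit $a\downarrow0$ is taken at each fixed horizon. Example 1 shows that this limit cannot be dropped.

## IV. Construction of Worst-Case Eigenfunctions

We now show that the memory index is the right coefficient in Theorem 1. The construction makes process noise slightly cheaper near a chosen curve, so that the Mortensen estimator prefers paths that follow it.

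### A. A Reduction and a Building Block

**Lemma 3.** Let Assumptions 1 and 2 hold, and suppose $G(\bar z(t))=R$ on $[0,T]$. For every linear filter $F$ and every record $y\neq\bar y$,
$$\|h(\hat x)-h(\hat x_\Phi)\|\le2\,\Gamma(F)\,\|y-\bar y\|.$$

*Proof.* Let $\eta=y-\bar y$. Apply Definition 1 and (2) to $\bar y+a\eta$. As $a\downarrow0$, Lemma 1 gives $\|(F_T-F_T^\Phi)\eta\|\le\Gamma(F)\|\eta\|$. Add the inequality for $a=1$. ∎

Consider a scalar system with $\Lambda=\lambda$, $C=c\ne0$, $R=1$ and stationary prior. With $\beta=\sqrt{\lambda^2+c^2}$, solving (3) gives
$$S_\infty=\frac{\beta+\lambda}{c^2},\qquad m(\tau)=\frac{2\beta(\beta+\lambda)}{\beta+\lambda+(\beta-\lambda)e^{2\beta\tau}}. \tag{10}$$

Let $B_k$ be this system with $\lambda=-k$ and $c=k>0$. Then $m(\tau)\le\frac k2e^{-2\sqrt2k\tau}$, so its memory index is below $1.1$ for every $k$.

We always use $B_k$ with prior mean $(1-2^{-1/2})/k$ and record $y\equiv1$. Then $|y-\bar y|\le1$. The optimality conditions are
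$$\dot u=k(u+kz-1),\qquad u(t)=0,\qquad S_\infty u(0)=z(0)-\bar z(0),$$
and their solution is
$$kz^*(t-\tau)=\tfrac12-\tfrac{\sqrt2-1}2e^{-\sqrt2k\tau},\qquad u^*(t-\tau)=\tfrac12\big(1-e^{-\sqrt2k\tau}\big). \tag{11}$$
We use two features of this block. It spends process energy at a steady rate, and its state determines the remaining time $\tau$.

### B. A Converse for Every Single-Output Linear Part

**Theorem 3.** Let $(\Lambda',C',R')$ be a detectable single-output linear system with $R'\succ0$, stationary prior and memory index $\mathcal M'$. For all sufficiently small $\varepsilon$, there is a plant satisfying Assumptions 1 and 2 whose linear part is the direct sum of $B_{3/\varepsilon}$, $B_1$ and the given system, such that
$$\frac{\mathcal M'\sqrt\varepsilon}{140}\le\inf_F\Gamma(F)\le\Gamma(F^\Phi)\le4(\mathcal M'+3)\sqrt\varepsilon .$$
The infimum is over all linear filters.

*Proof.* The index is subadditive under direct sums, so Theorem 1 gives the upper bound. For the lower bound we may assume $\mathcal M'>0$ and, after a linear change of coordinates, $R'=I$.

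Write $z=(z_1,z_2,z')$. Take the record $(1,1,0)$ and zero prior mean for $z'$. Then $z^*=(z_1^*,z_2^*,0)$, with $z_1^*$ and $z_2^*$ given by (11). In Steps 1 and 2, the norms, the projections and $m$ refer to the given system.

*Step 1: a target path.* Let $q$ represent $\zeta\mapsto C'\zeta(t)$. If $2^{j+1}\le t$, the path $\Delta_jq$ depends only on the remaining time. By (9), its norm is
$$n_j=\big(m(2^j)-m(2^{j+1})\big)^{1/2}.$$
Since $\sqrt{m(2^j)}\le\sum_{i\ge j}n_i$, (5) gives $\mathcal M'\le(2+\sqrt2)\sum_j2^{j/2}n_j$. Choose a finite set $\mathcal A$ of indices with $n_j>0$ and $\sum_{\mathcal A}2^{j/2}n_j\ge\mathcal M'/4$.

Put $L=2^{1+\max\mathcal A}$ and $T=4L$. For $t\in[2L,T]$, define
$$\zeta^\circ=\frac14\sum_{j\in\mathcal A}2^{j/2}\,\frac{\Delta_jq}{n_j}.$$
This path vanishes on $[0,t-L]$ and satisfies
$$C'\zeta^\circ(t)\ge\frac{\mathcal M'}{16},\qquad\|\Pi_\tau\zeta^\circ\|_t^2\le\frac1{16}\sum_{2^j<\tau}2^j\le\frac\tau8. \tag{12}$$
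The compact curve
$$\gamma=\{(z_2^*(s),\zeta^\circ(s)):t-L\le s\le t\}$$
does not depend on $t$. Since $z_2^*$ is strictly monotone, $(z_2^*(s),\xi)\in\gamma$ exactly when $s\ge t-L$ and $\xi=\zeta^\circ(s)$.

*Step 2: a reward that enforces the endpoint.* For a Borel function $\psi$ with values in $[0,1]$, let
$$I_t^\psi(\zeta)=\|\zeta\|_t^2-\frac12\int_0^t\psi(z_2^*(s),\zeta(s))\,ds.$$
First let $\psi=\mathbf 1_\gamma$. We claim that every minimizer $\zeta$ ends at $\zeta^\circ(t)$.

By (12), $I_t^\psi(\zeta^\circ)\le L/8-L/2<0$. So $\zeta$ meets $\zeta^\circ$ in $[t-L,t]$. Let $t-\tau$ be the last meeting time. Among all continuations from that state, $\zeta^\circ$ exceeds the least quadratic cost by $\|\Pi_\tau\zeta^\circ\|_t^2$. Switching from $\zeta$ to $\zeta^\circ$ at time $t-\tau$ therefore costs at most $\tau/8$ and earns $\tau/2$. Hence $\tau=0$.

Next take smooth functions $\psi_i$ with $\mathbf 1_\gamma\le\psi_i\le1$, supported within distance $1/i$ of $\gamma$. Let $\zeta_i$ minimize $I_{2L}^{\psi_i}$ up to an error $1/i$. The sequence is bounded, so every subsequence has a further subsequence that converges weakly and uniformly to some $\zeta$. Since $\gamma$ is closed, Fatou's lemma gives, along it,
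$$I_{2L}^{\mathbf 1_\gamma}(\zeta)\le\liminf I_{2L}^{\psi_i}(\zeta_i)\le\inf I_{2L}^{\mathbf 1_\gamma}.$$
By the claim, $\zeta_i(2L)\to\zeta^\circ(2L)$. Thus, for large $i$ and $t=2L$,
$$I_t^{\psi_i}(\zeta)\le\inf I_t^{\psi_i}+1/i\quad\Longrightarrow\quad C'\zeta(t)\ge\mathcal M'/20. \tag{13}$$

For large $i$, no reward is available before time $t-2L$, by the monotonicity of $z_2^*$. Since the prior is stationary, minimizing over the path before $t-2L$ reduces $I_t^{\psi_i}$ to $I_{2L}^{\psi_i}$. So (13) holds for all $t\in[2L,T]$.

The segment $\{(c,0):0\le c\le1-2^{-1/2}\}$ is disjoint from $\gamma$, by (11) and (12). Fix $i$ so large that (13) holds and $\psi=\psi_i$ vanishes near this segment.

*Step 3: the eigenfunctions.* Let $\delta=\varepsilon/3$, so that the first block has $k=1/\delta$. Define
$$\Phi^{-1}(z)=\Big(z_1-\delta^{7/4}\sin\big(\delta^{-3/4}z_1\big)\,\psi\big(z_2,\delta^{-1/2}z'\big),\ z_2,\ z'\Big).$$
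This is a diffeomorphism, because the derivative of the first component in $z_1$ is at least $1-\delta$. It is the identity near the origin and near the nominal path.

Below, constants may depend on $T$ and $\psi$, but not on $\delta$ or $t$. Uniformly in $z$,
$$G(z)^{-1}=I-2\delta\,\psi\cos\big(\delta^{-3/4}z_1\big)\,e_1e_1^\top+O(\delta^{5/4}). \tag{14}$$
So Assumption 2 holds for small $\varepsilon$.

Consider a path with $\|z-z^*\|_t=O(\sqrt\delta)$, and write $z'=\sqrt\delta\,\zeta$. By (8) with $\tau>t$, every minimizer of $J_t$ is such a path. By (10), (11) and the endpoint bound of Section II-C,
$$\sup|z_1|=O(\delta),\qquad\sup|z_2-z_2^*|=O(\sqrt\delta),\qquad\|u_1-\tfrac12\|_{L^2(0,t)}=O(\sqrt\delta).$$
Equations (4) and (14) now give
$$J_t(z)=\min J_t^\Phi+\|(z_1-z_1^*,z_2-z_2^*,0)\|_t^2+\delta I_t^\psi(\zeta)+o(\delta).$$

Compare a minimizer of $J_t$ with $(z_1^*,z_2^*,\sqrt\delta\,\tilde\zeta)$, where $\tilde\zeta$ minimizes $I_t^\psi$ and hence has $\|\tilde\zeta\|_t^2\le T/2$. The comparison shows that $\zeta$ minimizes $I_t^\psi$ up to $o(1)$. For small $\delta$, (13) then shows that the third component of $h(\hat x)$ is at least $\sqrt\delta\,\mathcal M'/20$ on $[T/2,T]$.

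The third component of $h(\hat x_\Phi)$ is zero, and $\|y-\bar y\|^2\le2T$. Lemma 3 gives
$$\Gamma(F)\ge\frac{\sqrt\delta\,\mathcal M'}{80}\ge\frac{\mathcal M'\sqrt\varepsilon}{140}. \qquad∎$$

## V. Analytical Examples

Theorem 3 is asymptotic in $\varepsilon$. The first example matches Theorem 1 for every $\varepsilon$, including the range in which the gain has order one. The second matches Theorem 2.

### A. Example 1: A Planar Saddle

In this example, process noise is cheaper near the equilibrium. The Mortensen estimator is reluctant to leave that region, because a path that has left along the unstable direction must have been away for a long time.

**Theorem 4.** For every $0<\varepsilon\le1$ and $L\ge1$, there is a planar plant with a hyperbolic saddle and two outputs, satisfying Assumptions 1 and 2, such that $\mathcal M/\sqrt L$ lies between two positive absolute constants and
$$\inf_F\Gamma(F)\ge\frac1{180}\min\{1,\sqrt{\varepsilon L}\}.$$

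*Proof.* Set
$$\delta=\varepsilon/5,\qquad b=\tfrac1{10}\min\{1,\delta L\}^{1/2},\qquad c=\tfrac18e^{-L-1},\qquad\beta=\sqrt{1+c^2}.$$
The linear part is the direct sum of $B_{1/b}$ and the scalar system (10) with $\lambda=1$ and zero prior mean. For the latter,
$$m(\tau)=\frac{2\beta}{1+e^{2\beta(\tau-\tau_0)}},\qquad\tau_0=\frac1\beta\log\frac{\beta+1}c.$$
Since $\tau_0$ is comparable to $L$, the index $\mathcal M$ is comparable to $\sqrt L$.

Choose a smooth $\chi$ with $0\le\chi'\le1$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\log4,\infty)$. Define the radial diffeomorphism
$$\Phi^{-1}(z)=\big(1+\delta\chi(\log(|z|/b))\big)z.$$
Its Jacobian is symmetric, with eigenvalues $1+\delta\chi$ and $1+\delta\chi+\delta\chi'$. Hence $I\preceq G^{-1}\preceq(1+2\delta)^2I\preceq\kappa I$. Also $G=I$ for $|z|\le b$, and $G^{-1}\succeq(1+2\delta)I$ for $|z|\ge4b$.

Take the record $y=(1,b)$, the horizon $T=2L+2$ and a time $t\in[T/2,T]$. By (3),
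$$c\hat z_2(s)=b(1+\beta^{-1})(1-e^{-\beta s}),\qquad\text{so}\qquad c\hat z_2(t)\ge\tfrac32b. \tag{15}$$
Applying (4) to the zero path in the second block gives
$$\|(0,z_2^*)\|_t^2=\int_0^t\big(b^2-(b-c\hat z_2)^2\big)ds\le b^2(c^2t+4)\le5b^2.$$
By (11), the path $(z_1^*,0)$ stays in $|z|\le b/2$, where the two costs agree. Comparing with this path, every minimizer $z$ of $J_t$ satisfies
$$\|z-z^*\|_t^2+2\delta\int_{\{|z|\ge4b\}}u_1^2\,ds\le5b^2. \tag{16}$$
In particular, $\|u_2\|_{L^2(0,t)}\le2\sqrt5\,b$.

Suppose that $cz_2(t)\ge b$. For $s\in[t-L-1,t]$,
$$z_2(s)=e^{s-t}z_2(t)-\int_s^te^{s-r}u_2(r)\,dr\ge8b-\sqrt{10}\,b>4b.$$
On $[t-L-1,t-1]$ we have $u_1^*\ge1/4$, so
$$(u_1-u_1^*)^2+2\delta u_1^2\ge\frac{2\delta}{1+2\delta}(u_1^*)^2\ge\frac\delta{16}.$$
Then (16) gives $\delta L/16\le5b^2\le\delta L/20$, which is a contradiction.

Thus $cz_2(t)<b$. By (15), the two output estimates differ by at least $b/2$ on $[T/2,T]$. The nominal path stays in $|z|\le b$, and $\|y-\bar y\|^2\le2T$. Lemma 3 gives $\Gamma(F)\ge b/8$, which implies the claim. ∎

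Taking $L=1/\varepsilon$ gives plants whose two value functions agree within a factor $1+\varepsilon$ for all states, times and records, while every linear filter has gain at least $1/180$.

### B. Example 2: A Bank of Stable Oscillators

Here a small change of covariance shifts the phase of the optimal filter at one frequency. Each pair of oscillators contributes a phase of order $\varepsilon$, and the contributions add.

**Theorem 5.** For every $n\ge4$ and $0<\varepsilon\le1$, there is an $n$-dimensional single-output plant with Hurwitz $\Lambda$, satisfying Assumptions 1 and 2, such that
$$\inf_F\Gamma_0(F)\ge\min\{1,\,n\varepsilon/22\}.$$

*Proof. Step 1: the linear part.* Let $N=\lfloor n/4\rfloor$, $0<\gamma<1/4$ and $a_j=\gamma^j$. For $j=1,\dots,N$ and each sign $\pm$, take the Hurwitz block
$$\begin{pmatrix}-\beta&1\\-\alpha&0\end{pmatrix},\qquad\alpha=\sqrt{(1\pm a_j)^2+\gamma^2a_j^2},\qquad\beta=\sqrt{2(\alpha-1\mp a_j)},$$
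with output row $(\sqrt{a_j},0)$. The plant output is the sum of the block outputs. Add $n-4N$ stable unobserved states, and set $R=\Sigma=I$. Let $Z$ be diagonal, equal to $\pm1$ on the blocks of sign $\pm$ and to $0$ on the added states.

For the covariance $e^{\theta Z}$, with stationary Riccati solution $S_\theta$, the transfer function from record to innovation is
$$W_\theta(s)=\frac{\det(sI-\Lambda)}{\det(sI-\Lambda+S_\theta C^\top C)}.$$
Its poles and zeros lie in the open left half-plane. The spectral factorization identity [19] states that
$$|W_\theta(i\omega)|^{-2}=1+|C(i\omega I-\Lambda)^{-1}e^{\theta Z/2}|^2=:\varrho_\theta(\omega).$$

Each block has transfer function $\sqrt{a_j}\,(s,1)/(s^2+\beta s+\alpha)$. Put $\xi=\omega^2-1$. At $s=i\omega$, the denominator has squared modulus $(\xi\mp a_j)^2+\gamma^2a_j^2$. Therefore
$$\varrho_\theta(\omega)=1+(1+\omega^2)\big(e^\theta g(\xi)+e^{-\theta}g(-\xi)\big),\qquad g(\xi)=\sum_{j=1}^N\frac{a_j}{(\xi-a_j)^2+\gamma^2a_j^2}.$$

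*Step 2: the phase.* Let $X$ be real rational with $X(\infty)=1$ and with all poles and zeros in the open left half-plane. Bode's gain–phase formula [20] states that
$$\arg X(i)=\frac2\pi\int_0^\infty\frac{\log|X(i\omega)|-\log|X(i)|}{\omega^2-1}\,d\omega.$$
Apply it to $X=W_{-\theta}/W_\theta$. Since $\varrho_\theta(1)=\varrho_{-\theta}(1)$, we get $W_{-\theta}(i)=e^{i\varphi(\theta)}W_\theta(i)$, where
$$\varphi(\theta)=\frac1\pi\int_0^\infty\frac{\log(\varrho_\theta/\varrho_{-\theta})}{\omega^2-1}\,d\omega.$$
For $\theta\ge0$ the integrand is nonnegative, because $g(\xi)-g(-\xi)$ has the sign of $\xi$. By dominated convergence $\varphi$ is continuous, and $\varphi(0)=0$.

Restrict the integral to the $N$ disjoint windows $\xi=a_jp$, $\sqrt\gamma<|p|<1/\sqrt\gamma$. On each window, $d\omega/(\omega^2-1)=dp/(2\omega p)$. Fix $p\notin\{0,\pm1\}$ and let $\gamma\downarrow0$. Then $\omega\to1$ and $a_jg(a_jp)\to(p-1)^{-2}$, so
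$$\frac{\varrho_\theta}{\varrho_{-\theta}}\to\frac{1+Y}{1-Y},\qquad Y=\frac{2p\tanh\theta}{1+p^2}.$$
Since $|\log\frac{1+Y}{1-Y}|\ge2|Y|$, Fatou's lemma gives
$$\liminf_{\gamma\downarrow0}\varphi(\theta)\ge\frac N\pi\int_{\mathbb R}\frac{2\tanh\theta}{1+p^2}\,dp=2N\tanh\theta.$$
As $2\tanh(0.6\varepsilon)>\varepsilon$, we can fix $\gamma$ with $\varphi(0.6\varepsilon)\ge N\varepsilon$. We then fix $\theta\in(0,0.6\varepsilon]$ with $\varphi(\theta)=\min\{\pi,N\varepsilon\}$.

*Step 3: the eigenfunctions.* Choose a smooth $\chi:\mathbb R\to[-1,1]$ with $|\chi'|\le1/10$ that vanishes on $(-\infty,0]$ and takes each of the values $\pm1$ on arbitrarily long intervals. Define
$$\Phi(x)=\exp\!\big(\tfrac\theta2\chi(\log|x|)Z\big)x,\qquad D\Phi=e^{\theta\chi Z/2}\Big(I+\tfrac\theta2\chi'Z\frac{xx^\top}{|x|^2}\Big).$$
The squared singular values of $D\Phi$ lie in $[e^{-1.11\theta},e^{1.11\theta}]$. A smooth self-map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism, by Hadamard's theorem. Since $1.11\theta\le\varepsilon\log2\le\log\kappa$, Assumption 2 holds.

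Fix $T$. A nonzero arc $e^{\Lambda t}z_0$, $0\le t\le T$, can be scaled into any shell that is long enough in $\log|z|$. So there are prior means $\mu_\pm$ for which $\bar G\equiv e^{\pm\theta Z}$ on $[0,T]$.

Take $\eta(t)=\cos t$, and let $\nu_\pm$ be the corresponding innovations in Lemma 1. These are restrictions to $[0,T]$ of functions that do not depend on $T$. By the convergence in Section II-C,
$$\nu_\pm(t)-\operatorname{Re}\big(W_{\pm\theta}(i)e^{it}\big)\to0\qquad\text{as }t\to\infty.$$
A linear filter produces the same residual $\nu=\eta-F_T\eta$ for both priors. Lemma 1 gives $\|\nu_\pm-\nu\|\le\Gamma_0(F)\|\nu_\pm\|$. Hence
$$\Gamma_0(F)\ge\lim_{T\to\infty}\frac{\|\nu_+-\nu_-\|}{\|\nu_+\|+\|\nu_-\|}=\sin\frac{\varphi(\theta)}2\ge\min\Big\{1,\frac{N\varepsilon}\pi\Big\}.$$
Finally, $N\ge n/7$ and $7\pi<22$. ∎

The proof of Theorem 1 shows that the filter $F_T=I$, which reports the raw measurement, has gain at most $1$. For these plants, once $n\varepsilon\ge22$, no fixed tuning of the KBK filter follows the Mortensen output better in the worst case than the raw measurement does.

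## VI. Conclusion

We compared the KBK filter with the Mortensen estimator of the physical plant, assuming global eigenfunctions that span the output. Up to absolute constants, the worst-case gain is $\min\{1,\mathcal M\sqrt\varepsilon\}$ for arbitrary disturbances (with $\mathcal M$ above an absolute constant) and $\min\{1,n\varepsilon\}$ for small ones (with $n\ge4$). The horizon can thus be removed from the error bounds, and no linear filter improves the worst-case order of what replaces it.

These results concern deterministic worst-case gains, not mean-square error under white noise. The converse for a general linear part uses two auxiliary states. The lower bounds do not cover filters whose gains depend on the prior mean or the data, or liftings with a nonlinear output readout. By Lemma 1, scheduling the covariance along the nominal path removes the small-signal error. Whether scheduling can improve the order $\mathcal M\sqrt\varepsilon$ remains open.

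## References

[1] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *J. Basic Eng.*, vol. 83, 1961.

[2] R. E. Mortensen, "Maximum-likelihood recursive nonlinear filtering," *J. Optim. Theory Appl.*, vol. 2, 1968.

[3] U. Vaidya, "Discovering the Kalman-Bucy-Koopman filter," arXiv:2606.30487, 2026.

[4] A. J. Krener, "The convergence of the minimum energy estimator," in *New Trends in Nonlinear Dynamics and Control and their Applications*. Springer, 2004.

[5] T. Breiten and J. Schröder, "Local well-posedness of the Mortensen observer," arXiv:2305.09382, 2023.

[6] T. Breiten, J. Ramme, and J. Schröder, "Approximations of the Mortensen observer using higher order extended Kalman filters," arXiv:2604.25643, 2026.

[7] A. N. Bishop, P. Del Moral, and S. D. Pathiraja, "Perturbations and projections of Kalman-Bucy semigroups," arXiv:1701.05978, 2017.

[8] P. Del Moral and M. Gerber, "A perturbation theory for Feynman-Kac models and their particle interpretations," arXiv:2610.21587, 2026.

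[9] K. Kunisch and J. Schröder, "Deterministic Kalman filters for uncertain dynamical systems," arXiv:2506.00463, 2025.

[10] M. Giaquinta and E. Giusti, "Quasi-minima," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 1, 1984.

[11] K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[12] B. Muckenhoupt, "Hardy's inequality with weights," *Studia Math.*, vol. 44, 1972.

[13] H. Sandberg and A. Rantzer, "Balanced truncation of linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[14] B. D. O. Anderson, "Continuity of the spectral factorization operation," *Mat. Apl. Comput.*, vol. 4, 1985.

[15] L. Ephremidze, E. Shargorodsky, and I. Spitkovsky, "Quantitative results on continuity of the spectral factorization mapping in the scalar case," arXiv:1603.01101, 2016.

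[16] L. D. Grigoryan, "Estimates of the norm of the holomorphic components of functions meromorphic in domains with a smooth boundary," *Mat. Sb.*, vol. 100, 1976.

[17] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[18] J. C. Willems, "Deterministic least squares filtering," *J. Econometrics*, vol. 118, 2004.

[19] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[20] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
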